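# An algorithmic characterization of hidden Minkowski matricity, and a converse to the monotone Newton theorem

Claude

*Autonomous unpublished manuscript*

A C-function, such as the min function or the Fischer–Burmeister function, turns the linear complementarity problem $0\le x\perp(Mx+q)\ge0$ into a system of equations. We ask for which matrices $M$ the plain Newton method solves this system for every $q$, every initial point, and *every* concave C-function (without maximizer). Up to the boundary of the class, these are the hidden Minkowski matrices. Convergence always holds on this class. In the other direction, we construct a single concave C-function for which the method has a stable cycle, for some $q$, whenever $M$ is nondegenerate and lies outside the closure of the class. Hence $M$ is hidden Minkowski if and only if convergence holds for all the matrices near $M$. The construction also yields a converse to the monotone Newton theorem. Prescribe an open convex cone for each row of the Jacobian, so that all the resulting matrices are nonsingular. Then Newton's method converges globally on every concave system whose Jacobians stay in a compact set of such matrices if and only if, on each such compact set, one linear change of variables turns all the matrices into $\mathbf M$-matrices.

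**Keywords:** C-function, hidden Minkowski matrix, linear complementarity problem, monotone Newton theorem, Newton-min algorithm, $\mathbf P$-matrix, policy iteration.

**AMS Subject Classification:** 15B48, 49M15, 65H10, 90C33.

**Table of contents**

1. Introduction
2. Hidden Minkowski sets of matrices
3. Circuits
4. From a circuit to a cycle
5. A converse to the monotone Newton theorem
6. A characterization of hidden Minkowski matricity

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* [10] asks for $x\in\mathbb R^n$ such that
$$\mathrm{LCP}(M,q):\qquad 0\le x\perp (Mx+q)\ge0 .$$
The matrix $M$ is *nondegenerate* if its principal minors are nonzero, and belongs to $\mathbf P$ if they are positive. In the latter case the problem has a unique solution for every $q$.

The Newton-min algorithm is Newton's method, without line search, applied to $\min(x,Mx+q)=0$. Ben Gharbia and Gilbert showed that a nondegenerate $M$ is in $\mathbf P$ exactly when this algorithm never cycles between two points [5, 6], and that longer cycles do occur with $\mathbf P$-matrices [4; 2012]. The class $\mathbf{NM}$ of the matrices on which it always converges is therefore a proper subclass of $\mathbf P$.

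Now, $\mathbf P$-matricity is a property of the problem, whereas $\mathbf{NM}$ also reflects the decision to write the problem with the min function. This paper determines what is left of $\mathbf{NM}$ when that function is no longer privileged.

**Definition 1.1 (concave C-function)** A *concave C-function* is a concave function $\varphi:\mathbb R^2\to\mathbb R$, without maximizer, that vanishes at $z$ if and only if $z\ge0$ and $z_1z_2=0$. □

Examples are $\min(z_1,z_2)$ and the Fischer–Burmeister function $z_1+z_2-\|z\|_2$ [12]. By concavity, $\varphi\ge0$ on $\mathbb R^2_+$, so that its supergradients are nonnegative. They are nonzero since there is no maximizer.

For a map $F:\mathbb R^n\to\mathbb R^n$ with concave components, *Newton's method* goes from $x$ to the solution $x^+$ of
$$F(x)+A(x^+-x)=0,\tag{1.1}$$
where the $i$th row of $A$ is any supergradient of $F_i$ at $x$. The *Newton-$\varphi$ algorithm* is this method for
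$$F_i(x)=\varphi(z^i(x)),\qquad z^i(x):=(x_i,(Mx+q)_i).$$
We denote by $\mathbf N(\varphi)$ the class of the matrices for which it is well defined and converges to a solution, for all $q$, all initial points, and all choices of supergradients.

**Definition 1.2 (stable cycle)** A cycle of the Newton-$\varphi$ algorithm, with at least two points, is *stable* if, at each of its points $x$, the function $\varphi$ is affine near every $z^i(x)$ and the matrix $A$ is nonsingular. □

Each point of a stable cycle is the solution of a nonsingular linear system, which does not change when the previous point moves a little. Such a cycle therefore captures an open set of initial points, and it survives small perturbations of $M$ and $q$.

A *$\mathbf Z$-matrix* has nonpositive off-diagonal entries, and an *$\mathbf M$-matrix* is a nonsingular $\mathbf Z$-matrix with a nonnegative inverse. We write $e$ for the vector of ones, $e^j$ for the $j$th basis vector, and $M_i$ for the $i$th row of $M$.

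**Definition 1.3 (hidden Minkowski matrix)** We write $M\in\mathbf{HM}$ if there are $\mathbf Z$-matrices $X$ and $Y$ such that $MX=Y$, $Xe>0$, and $Ye>0$. □

This class, also called hidden $\mathbf K$, consists of the $\mathbf P$-matrices to which Mangasarian's reduction of the problem to a single linear program applies [14, 18, 10]. It contains the $\mathbf M$-matrices, and membership is a linear feasibility problem.

Our main result, theorem 6.3, provides a concave C-function $\varphi_*$, the same in all dimensions, such that
$$\mathbf{HM}=\operatorname{int}\mathbf N(\varphi_*)\qquad\text{and}\qquad \mathbf{HM}\subset\bigcap_\varphi\mathbf N(\varphi)\subset\mathbf N(\varphi_*)\subset\overline{\mathbf{HM}} .\tag{1.2}$$
For nondegenerate matrices, the closure $\overline{\mathbf{HM}}$ is characterized exactly by the absence of stable cycles. Thus, while 2-cycles detect the loss of $\mathbf P$-matricity, cycles of arbitrary length detect the loss of the hidden linear program. We do not decide which boundary points of $\mathbf{HM}$ belong to the intersection in (1.2).

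The phenomenon is not specific to complementarity. The *monotone Newton theorem*, which goes back to Baluev [17; section 13.3], gives global convergence for a convex or concave system that has a zero and whose Jacobians are $\mathbf M$-matrices. It underlies the convergence of policy iteration [20, 9] and of the primal-dual active set strategy [13]. Theorem 5.1 is a converse. Among the hypotheses that confine each row of the Jacobian to a compact subset of a given open convex cone, the only ones ensuring global convergence on all concave systems are those that reduce to this classical one by a linear change of variables.

The sufficiency parts of these results rest on the classical monotonicity argument. A Newton-type method for Mangasarian's class was already analyzed by Aganagić [2; 1984]. Hidden Minkowski matrices have a known dual description by $n$-step vectors [19, 16] and a vertical block version [15], and the equivalence (iii) ⇔ (iv) of theorem 5.1 is of that kind. In dimension one, the increasing functions on which Newton's method converges for all right-hand sides are characterized in [21; 2004]. The new part is the necessity of the hidden Minkowski structure for convergence, which we have not found in the literature.

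Section 2 collects preliminaries and proves sufficiency. Section 3 shows that, when the hidden Minkowski structure is missing, there is a special closed polygon, called a circuit. Section 4, the core of the paper, bends and subdivides this polygon into a Newton cycle. Sections 5 and 6 prove the two theorems.

## 2 Hidden Minkowski sets of matrices

We use the following standard facts [11, 7].

- **(Z1)** A $\mathbf Z$-matrix $Z$ with $Ze>0$ is an $\mathbf M$-matrix.
- **(Z2)** If $\theta\in[0,1]\mapsto Z(\theta)$ is a continuous path of $\mathbf Z$-matrices, $Z(0)$ is an $\mathbf M$-matrix, and $Z(1)$ is not, then $Z(\theta)\lambda=0$ for some $\theta\in(0,1]$ and some nonzero $\lambda\ge0$. If the off-diagonal entries of that $Z(\theta)$ are negative, then $\lambda>0$ and $\lambda$ spans the kernel.
- **(P)** $M\in\mathbf P$ if and only if $v=0$ is the only vector with $v_i(Mv)_i\le0$ for all $i$.

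Fact (Z2) is the Perron–Frobenius theorem, applied to $sI-Z(\theta)\ge0$ at a value of $\theta$ where the spectral radius equals $s$.

For sets of row vectors $B_1,\dots,B_n$, we denote by $[B]$ the set of the matrices whose $i$th row lies in $B_i$ for each $i$. A set of matrices is called *hidden Minkowski* if there is an $X$ such that $AX$ is an $\mathbf M$-matrix for every $A$ in the set.

**Lemma 2.1 (bijectivity)** *Let the $B_i$ be compact and convex, and the matrices of $[B]$ nonsingular. Let $G:\mathbb R^n\to\mathbb R^n$ be such that each $G_i$ is convex with subgradients in $B_i$, or concave with supergradients in $B_i$. Then $G$ is bijective, and $\|G(x)-G(y)\|\ge\kappa\|x-y\|$ for a constant $\kappa>0$ depending only on $[B]$.*

PROOF. The number $G_i(x)-G_i(y)$ lies between $a(x-y)$ and $a'(x-y)$ for some $a,a'\in B_i$. Hence $G(x)-G(y)=A(x-y)$ for some $A\in[B]$, and the inequality follows by compactness. So $G$ is injective with a closed range. The range is open by invariance of domain. □

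**Proposition 2.2 (monotone convergence)** *Suppose that $F$ has concave components and a zero $\bar x$, and that all the matrices $A$ allowed in (1.1) lie in one hidden Minkowski set. Then Newton's method converges to a zero of $F$ from any initial point.*

PROOF. Let $x^k$ be the iterates and $A_k$ the matrices. These are nonsingular, and $X^{-1}A_k^{-1}\ge0$. By concavity, $F(x^k)\le0$ for $k\ge1$, and
$$0=F(\bar x)\le F(x^k)+A_k(\bar x-x^k)=A_k(\bar x-x^{k+1}).$$
Multiplying by $X^{-1}A_k^{-1}$ gives $X^{-1}x^k\le X^{-1}x^{k+1}\le X^{-1}\bar x$ for $k\ge1$. Hence $(x^k)$ converges. Supergradients are locally bounded, so that $F(x^k)=-A_k(x^{k+1}-x^k)\to0$. □

For $M\in\mathbf P$ and $r\in(0,1)$, we introduce
$$\mathcal S_r(M):=\{I+M+D(I-M):\ D\text{ diagonal},\ |D_{ii}|\le r\},$$
$$U:=(1+r)I+(1-r)M,\qquad V:=(1-r)I+(1+r)M,\qquad M^{[r]}:=VU^{-1}.$$
The rows of a matrix of $\mathcal S_r(M)$ are convex combinations of the corresponding rows of $U$ and $V$. Note that $M^{[r]}\to M$ as $r\to1$.

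**Lemma 2.3 (the class HM)** *Let $\mathcal D(M)$ be the set of the matrices $D_1+D_2M$, where $D_1,D_2\ge0$ are diagonal and $D_1+D_2$ is nonsingular.*

1) *$M\in\mathbf P$ if and only if the matrices of $\mathcal D(M)$ are nonsingular. If $M\in\mathbf{HM}$, then $\mathcal D(M)$ is hidden Minkowski, $M\in\mathbf P$, and $M\in\mathbf N(\varphi)$ for every concave C-function $\varphi$.*

2) *$\mathbf{HM}$ is open, and it contains any block triangular matrix whose diagonal blocks are in $\mathbf{HM}$.*

3) *For $M\in\mathbf P$, the set $\mathcal S_r(M)$ is hidden Minkowski if and only if $M^{[r]}\in\mathbf{HM}$.*

PROOF. 1) The first claim restates (P). If $M\in\mathbf{HM}$, then $(D_1+D_2M)X=D_1X+D_2Y$ is an $\mathbf M$-matrix by (Z1), so that $M\in\mathbf P$. The problem then has a solution, and the matrices of the Newton-$\varphi$ algorithm lie in $\mathcal D(M)$. Proposition 2.2 applies.

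2) For $0<\eta<1/n$, replace $X$ and $Y$ by $X(I-\eta ee^{\mathsf T})$ and $Y(I-\eta ee^{\mathsf T})$. All the inequalities of definition 1.3 become strict, which proves openness. The class is invariant under similarity by a positive diagonal matrix $D$ (use $DX$ and $DY$), and it is closed under direct sums. Such a similarity brings a block triangular matrix arbitrarily close to its block diagonal part.

3) If $M^{[r]}X=Y$ as in definition 1.3, then $AU^{-1}X$ is an $\mathbf M$-matrix for all $A\in\mathcal S_r(M)$, by (Z1). Conversely, suppose that $AW$ is an $\mathbf M$-matrix for all these $A$. Lemma 2.1 gives $u$ with $\min(Uu,Vu)=e$. Then $\lambda:=W^{-1}u=(UW)^{-1}Uu>0$, and one can take $X=UW\operatorname{Diag}(\lambda)$ and $Y=VW\operatorname{Diag}(\lambda)$. □

## 3 Circuits

From now on, the indices $1,\dots,n$ are arranged cyclically. The sets $K_1,\dots,K_n$ are convex cones of row vectors, each one open in its linear span.

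**Definition 3.1 (circuit)** A *circuit* consists of vectors $v^1,\dots,v^n$ with sum zero, where $n\ge3$, and of rows $a_{ij}\in K_i$, for $i\ne j$, such that
$$a_{ij}v^j=0,\qquad a_{ij}v^i>0,\qquad a_{ij}v^l<0\quad\text{for } l=i+1,\dots,j-1.\tag{3.1}$$
Its *vertices* are the points $p^j$ with $p^j-p^{j-1}=v^j$ (they are defined up to a translation), and $[p^{j-1},p^j]$ is its $j$th *leg*. □

Let the $B_i$ be compact and convex, with relative interiors $\operatorname{ri}B_i\subset K_i$, and suppose that the matrices of $[B]$ are nonsingular. Fix $a_i\in\operatorname{ri}B_i$ and put $B_i(\rho):=a_i+\rho(B_i-a_i)$. For an array $R=(\rho_{ij})_{i\ne j}$ with entries in $[0,1]$, lemma 2.1 gives a unique vector $v=v^j(R)$ such that
$$a_jv=1\qquad\text{and}\qquad\max_{a\in B_i(\rho_{ij})}av=0\quad\text{for all } i\ne j.\tag{3.2}$$
It is continuous in $R$, because the constant $\kappa$ of that lemma does not depend on $R$. Let $X(R)$ be the matrix with columns $v^j(R)$. Given $r\in(0,1)$, we call $R$ *staggered* if
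$$1>\rho_{i,i+1}>\rho_{i,i+2}>\dots>\rho_{i,i-1}>r\qquad\text{for all } i.$$

**Lemma 3.2 (existence of a circuit)** *Suppose that $[B(r)]$ is not hidden Minkowski and that $R$ is staggered. Then $X(\theta R)\lambda=0$ for some $\theta\in(0,1]$ and some nonzero $\lambda\ge0$. Suppose in addition that, for all $i\ne j$, the vector $v^j(\theta R)$ is not annihilated by every row of $B_i$. Then $\lambda>0$, and the vectors $\lambda_jv^j(\theta R)$ form a circuit with affinely independent vertices and with $a_{ij}\in\operatorname{ri}B_i$.*

PROOF. Let $A_0$ have the rows $a_i$. By (3.2), $Z(\theta):=A_0X(\theta R)$ is a $\mathbf Z$-matrix, and $Z(0)=I$.

Suppose that $Z(1)$ is an $\mathbf M$-matrix. Then $X(R)$ is nonsingular, so that the matrices $AX(R)$, for $A\in[B(r)]$, form a convex set of nonsingular $\mathbf Z$-matrices containing $Z(1)$. By (Z2) they are all $\mathbf M$-matrices, against the assumption. Hence (Z2) provides $\theta$ and $\lambda$.

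Write $v^j=v^j(\theta R)$. A linear function that reaches its maximum on a convex set at a relative interior point is constant on that set. The additional assumption therefore gives
$$av^j<0\qquad\text{for all } a\in\operatorname{ri}B_i(\theta\rho_{ij})\text{ and } i\ne j.\tag{3.3}$$
In particular, the off-diagonal entries of $Z(\theta)$ are negative. So $\lambda>0$ spans the kernel of $X(\theta R)$, which gives the affine independence of the vertices.

Let $a_{ij}\in B_i(\theta\rho_{ij})$ realize the maximum in (3.2), so that $a_{ij}v^j=0$. For $l=i+1,\dots,j-1$, we have $\rho_{ij}<\rho_{il}$, and (3.3) yields $a_{ij}v^l<0$.

Next, no $a\in B_i$ annihilates $v^i$, since $a$ and the rows $a_{li}$, $l\neq i$, would then form a singular matrix of $[B]$. As $a_iv^i=1$ and $B_i$ is convex, it follows that $a_{ij}v^i>0$.

Finally, $n=1$ is excluded by $Z(\theta)=1$. The case $n=2$ is excluded because $v^1$ and $v^2$ would be parallel, while $a_{12}v^2=0<a_{12}v^1$. □

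## 4 From a circuit to a cycle

A circuit is not yet a Newton cycle. For $j\ne i$, the $i$th equation makes no progress along the $j$th leg, and it must make all of its progress along the $i$th leg. Concavity forbids doing this in one step, so the legs have to be subdivided, compatibly with all the equations.

The concave functions are built with the next lemma, which is in the spirit of Afriat's construction [1].

**Lemma 4.1 (ordered cuts)** *Let $y^0,\dots,y^{N-1}$ be points and $\ell_0,\dots,\ell_{N-1}$ affine functions with $\ell_k(y^k)<0$. Suppose that the points can be removed one by one in such a way that $\ell_k(y^l)\ge0$ whenever $y^l$ is removed after $y^k$. Then there are weights $\mu_k>0$ such that, for each $k$, the function $\min_l\mu_l\ell_l$ coincides with $\mu_k\ell_k$ near $y^k$.*

PROOF. Choose the weights in the reverse order of removal. Take $\mu_k$ so large that $\mu_k\ell_k(y^k)<\mu_l\ell_l(y^k)$ for the points $y^l$ removed after $y^k$. For those removed before, $\ell_l(y^k)\ge0$ and the inequality holds whatever the weight. □

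A *frame* for a circuit consists of the following data.

- A vector $u$ with $a_{ij}u>0$ for all $i\ne j$. We then scale the rows so that $a_{ij}u=1$.
- Affine functions $\sigma_{ij}$, $i\neq j$, with linear part in the span of $K_i$, such that $\sigma_{ij}(p^{j-1}+tv^j+\tau u)=t$ for all real $t$ and $\tau$.

Put $h_{ij}(x):=a_{ij}(x-p^{j-1})$. For *nonadjacent* indices, meaning $j\notin\{i-1,i,i+1\}$, define $t_{ij}$ and $s_{ij}$ by
$$h_{ij}(p^{i-1}+t_{ij}v^i)=0,\qquad s_{ij}:=\sigma_{ij}(p^{i-1}+t_{ij}v^i).$$
By (3.1), $h_{ij}$ increases along the $i$th leg and $h_{ij}(p^i)>0$, so that $t_{ij}<1$. The framed circuit is *generic* if, for each $j$, the numbers $0$ and $t_{jk}$ ($k$ nonadjacent to $j$) are pairwise distinct and differ from all the $s_{ij}$.

**Proposition 4.2 (a Newton cycle)** *Given a generic framed circuit, there are points $y^0,\dots,y^N=y^0$, with $N\le2n^2$, and functions $f_1,\dots,f_n$ with the following properties.*

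1) *Each $f_i$ is the minimum of finitely many affine functions with gradients in $K_i$.*

2) *For all $i$ and $k$, $f_i(y^k)<0$, and $f_i$ coincides near $y^k$ with an affine function that vanishes at $y^{k+1}$.*

PROOF. We take $\delta>0$ small and then $\varepsilon>0$ small with respect to $\delta$. Below, $\kappa$ stands for various positive constants. Like those in the $O(\cdot)$ terms, they are independent of $\delta$ and $\varepsilon$.

**Step 1: the points.** Replace the legs by the arcs
$$\gamma_j(t):=p^{j-1}+tv^j-\varepsilon t(1-t)u,\qquad t\in[0,1],$$
and introduce the concave functions
$$H_{ij}:=h_{ij}+\varepsilon\,\sigma_{ij}(1-\sigma_{ij}).$$
On $\gamma_j$ we have $H_{ij}=0$ and $\sigma_{ij}(\gamma_j(t))=t$. On $\gamma_i$, the function $H_{ij}$ is increasing, with derivative $a_{ij}v^i+O(\varepsilon)$.

Let $i$ and $j$ be nonadjacent. If $t_{ij}<0$, then $H_{ij}\ge\kappa$ on $\gamma_i$. If $t_{ij}>0$, then $H_{ij}\circ\gamma_i$ has a unique zero $t^\varepsilon_{ij}=t_{ij}+O(\varepsilon)$ in $(0,1)$. On the arc $\gamma_i$, we select the points with parameters
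$$0,\qquad t_{ij}^\varepsilon,\qquad t_{ij}^\varepsilon+\delta\qquad(j\text{ nonadjacent to }i,\ t_{ij}>0).$$
Listed along the closed curve $\gamma_1,\dots,\gamma_n$, they are the points $y^k$. Their number is at most $n+2n(n-3)$. By genericity, consecutive parameters on an arc, including the final value $1$, differ by at least $\delta$. We write $y^+$ for the successor of a point $y$.

Fix $i$. By lemma 4.1, it suffices to remove the points one by one, and to give for each removed point $y$ a *cut*. By this we mean an affine function $\ell$, with gradient in $K_i$, such that
$$\ell(y)<0,\qquad\ell(y^+)=0,\qquad\ell\ge0\ \text{ at the points not yet removed}.$$
After a cyclic shift, we assume that $i=n$. We drop this index from $a_{nj}$, $h_{nj}$, $H_{nj}$, $\sigma_{nj}$, $t_{nj}$, and $s_{nj}$. Every cut below has a gradient $a_j+O(\sqrt\delta)$ in the span of $K_n$, hence in $K_n$.

**Step 2: the levels.** For $j<n$, the selected points of $\gamma_j([0,1))$ have *level* $j$. A selected point $y$ of $\gamma_n([0,1))$ has for level the largest $j\le n-2$ such that $H_j(y)\le0$. This index exists, since $H_1$ increases along $\gamma_n$ and vanishes at its end $p^n=p^0$.

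When $2\le j\le n-2$ and $t_j>0$, we write $m_j:=\gamma_n(t_j^\varepsilon)$. Then $m_j^+=\gamma_n(t^\varepsilon_j+\delta)$. We claim that
$$H_j(x)\ge\kappa\qquad\text{for every point } x \text{ of level less than } j,\tag{4.1}$$
with two exceptions:

- $x=m_j^+$, where $\kappa\delta\le H_j(x)=O(\delta)$;
- $x=p^{n-1}$ when $j=n-1$, where $H_j(x)=0$ and $\sigma_j(x)=1$.

Indeed, (3.1) gives $h_j(p^l)>0$ for $0\le l\le j-2$, while $h_j(p^{j-1})=0$. Since the selected parameters are at most $1-\kappa$, this proves (4.1) on the arcs $\gamma_l$ with $l<j$.

Let now $x$ be on $\gamma_n$. If $j=n-1$, then $H_j$ vanishes at the start of $\gamma_n$, and the other selected parameters are at least $\kappa$. If $j\le n-2$ and $t_j<0$, (4.1) was noted in step 1. If $j\le n-2$ and $t_j>0$, then $H_j(x)>0$ by the definition of the level, so that $x$ comes after $m_j$. Since the $t_l$ are distinct, either $x=m_j^+$ or its parameter exceeds $t_j$ by at least $\kappa$. The claim is proved.

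**Step 3: the removal.** We remove the levels in the order $n-1,\dots,1$. Level $j$ consists of the points of $\gamma_j([0,1))$, of some points of $\gamma_n$ where $H_j<0$, and possibly of $m_j$.

If $m_j$ has level $j$, there is at most one selected point $\gamma_j(t)$ whose successor $\gamma_j(t^+)$ satisfies $t\le\sigma_j(m_j)<t^+$. We call it $b$ when it exists. The level is removed in four stages, some of which may be void.

*(a) The points $y$ of level $j$ on $\gamma_n$ with $H_j(y)<0$, in their order along the arc.* The zero of $H_j$ on $\gamma_n$ is one of the $y^k$, so that $H_j(y^+)\le0$. By (4.1) and the monotonicity of $H_j$ on $\gamma_n$, every remaining point $x$ satisfies $H_j(x)\ge H_j(y^+)$. Take
$$\ell(x):=H_j'(y^+)(x-y^+).$$
By concavity, $\ell(x)\ge H_j(x)-H_j(y^+)\ge0$ at the remaining points. Moreover, $\ell(y)\le-\delta\,a_jv^n+O(\varepsilon)<0$.

*(b) The points $y=\gamma_j(t)$ other than $b$, in any order.* Let $y^+=\gamma_j(t^+)$. Choose $\eta\in(0,1)$ so small that $\sigma_j$ takes no value in $(t-\eta,t)$ at the points $y^k$. Take
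$$\ell(x):=H_j(x)+\varepsilon\,(\sigma_j(x)-t+\eta)(\sigma_j(x)-t^+).\tag{4.2}$$
The quadratic terms cancel, so $\ell$ is affine. We have $\ell(y)=\varepsilon\eta(t-t^+)<0$ and $\ell(y^+)=0$. A remaining point with $H_j=0$ is on $\gamma_j$ or is $m_j$. Its value of $\sigma_j$ lies outside $(t-\eta,t^+)$ because $y\ne b$, so that $\ell\ge0$ there. At the other remaining points, $\ell\ge\kappa\delta-O(\varepsilon)>0$.

*(c) The point $m_j$, if it has level $j$.* Take
$$\ell(x):=a_j(x-m_j^+)-\sqrt\delta\,\big(\sigma_j(x)-\sigma_j(m_j^+)\big).$$
Then $\ell(m_j^+)=0$ and $\ell(m_j)=-\delta\,a_jv^n+O(\delta^{3/2})+O(\varepsilon)<0$. At the points of lower level other than $m_j^+$, (4.1) gives $\ell\ge\kappa-O(\sqrt\delta)>0$.

It remains to consider $b$. The number $\sigma_j(b)$ is within $O(\delta)$ of $0$ or of some $t_{jk}$, whereas $\sigma_j(m_j)=s_j+O(\varepsilon)$. Since $\sigma_j(b)\le\sigma_j(m_j)$, genericity gives $\sigma_j(m_j)-\sigma_j(b)\ge\kappa$. Hence $\ell(b)\ge\kappa\sqrt\delta-O(\delta)>0$.

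*(d) The point $b$.* Use (4.2) again. All the remaining points have a lower level, and $j\le n-2$. So they satisfy $H_j\ge\kappa\delta$, and $\ell>0$ there.

All the points have been removed, and lemma 4.1 gives $f_i$. The points $y^k$ do not depend on $i$, and finitely many smallness conditions have been imposed on $\delta$ and $\varepsilon$. The proof is complete. □

When the matrices of $[K]$ are nonsingular, property 2 says that Newton's method for $f=0$ maps $y^k$ to $y^{k+1}\ne y^k$.

## 5 A converse to the monotone Newton theorem

In this section the cones $K_i$ are nonempty and open. A map $F:\mathbb R^n\to\mathbb R^n$ is *admissible* if each $F_i$ is concave and has all its supergradients in a compact subset of $K_i$. The convex case follows by considering $x\mapsto-F(-x)$.

**Theorem 5.1 (converse to the monotone Newton theorem)** *Let $K_1,\dots,K_n$ be nonempty open convex cones such that the matrices of $[K]$ are nonsingular. Then the following conditions are equivalent:*

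(i) *for any admissible $F$ and any initial point, Newton's method converges to a zero of $F$,*

(ii) *for any admissible $F$ of class $C^\infty$, Newton's method has no cycle of length between $2$ and $2n^2$,*

(iii) *every compact subset of $[K]$ is hidden Minkowski,*

(iv) *there is a $c\in\mathbb R^n$ such that $c^{\mathsf T}A^{-1}>0$ for all $A\in[K]$.*

PROOF. [(iii) ⇒ (i)] By lemma 2.1, $F$ has a zero, and proposition 2.2 applies.

[(i) ⇒ (ii)] This is clear.

[(ii) ⇒ (iii)] Suppose that (iii) fails. A compact subset of $[K]$ is contained in some $[B(r)]$, where the $B_i\subset K_i$ are compact and convex with nonempty interior and $r<1$. The additional assumption of lemma 3.2 then holds trivially. We obtain a circuit with affinely independent vertices and with $a_{ij}\in\operatorname{int}B_i$.

Let us frame it generically. Lemma 2.1 gives $u$ with $\min_{a\in B_i}au=1$ for all $i$. For nonadjacent $i$ and $j$, the vectors $v^i$, $v^j$, and $p^{j-1}-p^{i-1}$ are linearly independent. Therefore
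$$t_{ij}=\frac{a_{ij}(p^{j-1}-p^{i-1})}{a_{ij}v^i}$$
can be changed by an arbitrarily small perturbation of $a_{ij}$ that preserves (3.1) and $a_{ij}u>0$. We can thus make all the $t_{ij}$ distinct and nonzero.

The point $p^{i-1}+t_{ij}v^i$ is not in the plane $p^{j-1}+\operatorname{span}\{v^j,u\}$. Otherwise, as $h_{ij}$ vanishes at this point, it would lie on the line of the $j$th leg, contradicting the independence. Hence $\sigma_{ij}$ can be chosen so as to give $s_{ij}$ any value we like.

Proposition 4.2 now gives an admissible $f$ with a cycle. Convolve $f$ with a smooth, even probability density with a small support. The result is admissible, of class $C^\infty$, and equal to $f$ near the points of the cycle. So (ii) fails.

[(iii) ⇒ (iv)] If $X$ is associated with a compact subset of $[K]$, then $c=X^{-\mathsf T}e$ satisfies $c^{\mathsf T}A^{-1}=e^{\mathsf T}(AX)^{-1}>0$ on that subset. By the finite intersection property on the unit sphere, some $c\ne0$ satisfies $c^{\mathsf T}A^{-1}\ge0$ on the whole of $[K]$. The map $A\mapsto A^{-\mathsf T}c$ is open, so these inequalities are strict.

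[(iv) ⇒ (iii)] If (iii) fails, consider the circuit obtained above. The matrix of $[K]$ with rows $a_{ij}$ ($i\ne j$) and $a_j$ maps $v^j$ to a positive multiple of $e^j$. By (iv), $c^{\mathsf T}v^j>0$ for all $j$, which contradicts $\sum_jv^j=0$. □

**Remark 5.2 (optimization and policy iteration)** Under (iv), the zero $\bar x$ of an admissible $F$ is the unique minimizer of $c^{\mathsf T}x$ subject to $F(x)\ge0$. Indeed, $F(x)=A(x-\bar x)$ for some $A\in[K]$.

Before smoothing, the system $f=0$ is a Bellman equation with finitely many actions, and Newton's method is Howard's policy iteration [20, 9]. The conditions of the theorem are therefore also equivalent to the termination of policy iteration on all the finite Bellman equations whose matrices lie in $[K]$. When they hold, all these equations are linear programs with the same objective. □

## 6 A characterization of hidden Minkowski matricity

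For the complementarity problem, the relevant cones are
$$K_i:=\{\alpha\,(e^i)^{\mathsf T}+\beta M_i:\ \alpha>0,\ \beta>0\}.$$
They have dimension at most two, so the $i$th equation only sees the projection $\pi_i(x):=(x_i,(Mx)_i)$. Both the additional assumption of lemma 3.2 and genericity now require an argument.

We use the usual properties of the dimension of semialgebraic sets [8]. It does not increase under a semialgebraic map, it is preserved by an injective one, and the dimension of a set is at most that of its image plus the largest dimension of a fiber.

**Lemma 6.1 (a generic circuit)** *Let $M\in\mathbf P$ be irreducible, and suppose that $\mathcal S_r(M)$ is not hidden Minkowski for some $r\in(0,1)$. Then there is a generic framed circuit for the cones $K_i$.*

PROOF. Clearly $n\ge2$, so that each $\pi_i$ is onto, by irreducibility. Take $a_i:=(I+M)_i$ and $B_i:=\{a_i+d\,(I-M)_i:|d|\le1\}$. Then $[B(r)]=\mathcal S_r(M)$, and the matrices of $[B]$ are nonsingular by lemma 2.3. With $\xi:=(I+M)v$ and $\zeta:=(I-M)v$, the system (3.2) reads
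$$\xi_j=1,\qquad\xi_i=-\rho_{ij}|\zeta_i|\quad(i\ne j).\tag{6.1}$$
It only involves $\rho^j:=(\rho_{ij})_{i\ne j}$. Let $E_j$ be the semialgebraic set of the $\rho^j\in(0,1)^{n-1}$ for which $\zeta_i=0$ for some $i\ne j$. The additional assumption of lemma 3.2 means that $\theta\rho^j\notin E_j$ for all $j$.

1) *The set $E_j$ has codimension at least one.* By (6.1), there are $d_l=\pm\rho_{lj}$ such that $(M+\Delta)v$ is a multiple of $e^j$, where $\Delta$ is diagonal, $\Delta_{jj}=0$, and $\Delta_{ll}=(1+d_l)/(1-d_l)$ for $l\ne j$. This multiple is nonzero, since $M+\Delta$ is nonsingular. If $\zeta_i=0$, then $\xi_i=0$ and $v_i=0$. By Cramer's rule, the minor of $M+\Delta$ obtained by deleting row $j$ and column $i$ vanishes.

This minor is not the zero polynomial in $\Delta$. To see this, take a shortest path $i=l_0,l_1,\dots,l_k=j$ with $M_{l_sl_{s+1}}\ne0$. Up to sign, the coefficient of the product of the $\Delta_{ll}$ over the indices $l$ off the path is the minor of $M$ with rows $l_0,\dots,l_{k-1}$ and columns $l_1,\dots,l_k$. As the path is shortest, that submatrix is triangular with a nonzero diagonal.

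2) *Choice of $R$.* Let $E$ be the set of the $R\in(0,1)^{n(n-1)}$ such that $X(R)$ is singular and $\rho^j\in E_j$ for some $j$. We show that $E$ has codimension at least two.

By point 1, this is true of the part of $E$ where $\rho^j\in E_j$ for two indices $j$. Consider the part where this holds for a single index $j$, and fix $\rho^j\in E_j$. Write $\xi^l$ for the solution of (6.1) with index $l$. For $l\ne j$, the map $\rho^l\mapsto\xi^l$ is injective off $E_l$, because $\xi^l$ determines $\zeta^l$ and $\rho_{il}=-\xi^l_i/|\zeta^l_i|$. The condition $\det(\xi^1,\dots,\xi^n)=0$ is a polynomial equation in the $(n-1)^2$ entries $\xi_i^l$ with $l\ne j$ and $i\ne l$. It is not trivial, since the determinant equals $1$ when these entries vanish. Each fiber therefore has codimension at least one, and so has $E_j$.

Consequently, the arrays $R$ with $\theta R\in E$ for some $\theta\in(0,1]$ form a set of codimension at least one. The staggered arrays form a nonempty open set, so one of them avoids it. For that array, lemma 3.2 gives a circuit with $\pi_i(v^j)\ne0$ for all $i\ne j$.

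3) *Genericity.* Up to a scalar factor, $a_{ij}$ is the only row of the plane spanned by $K_i$ that annihilates $v^j$. So every polygon near the one just found is also a circuit. Lemma 2.1 gives $u$ with $\min(u,Mu)=e$. The vectors $\pi_i(v^j)$ and $\pi_i(u)$ are independent, which determines $\sigma_{ij}$ and completes the frame.

For $k$ nonadjacent to $j$, project the lines of the legs $j$ and $k$ by $\pi_l$. Let $T_l(j,k)$ be the parameter, along leg $j$, of their intersection. This is a rational function of the vertices, and
$$t_{jk}=T_j(j,k),\qquad s_{ij}=T_i(j,i).$$
It depends only on the images by $\pi_l$ of the four endpoints. It is not invariant under moving one endpoint of leg $k$ along a vector outside $\ker\pi_l$, since this generically rotates the projected line about the other endpoint.

In particular, $T_l(j,k)$ is not identically zero. If $k\ne k'$, then $T_l(j,k)$ and $T_{l'}(j,k')$ are different functions, since leg $k$ has an endpoint that is not an endpoint of leg $k'$ or of leg $j$.

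It remains to compare $T_j(j,i)$ and $T_i(j,i)$. They differ because $\ker\pi_i\ne\ker\pi_j$. Otherwise, the rows $M_i$ and $M_j$ would be supported by $\{i,j\}$, and $M$ would be reducible, as $n\ge4$ when there are nonadjacent indices.

Genericity thus amounts to avoiding the zeros of finitely many nonzero rational functions, which a small perturbation of the vertices achieves. □

**Lemma 6.2 (a universal C-function)** *There is a concave C-function $\varphi_*$, equal to the min function on $\{z\ge-e:\min(z_1,z_2)\le1\}$, with the following property. For any $n$, any $M\in\mathbf P$ of order $n$, and any $r\in(0,1)$ such that $M^{[r]}\notin\mathbf{HM}$, the Newton-$\varphi_*$ algorithm has a stable cycle for some $q$.*

PROOF. Let $\mathcal O$ be the set of the matrices, of all orders, that satisfy the assumptions of lemma 6.1. For $M\in\mathcal O$, proposition 4.2 gives functions $f_i=\psi_i\circ\pi_i$. Here $\psi_i$ is the minimum of finitely many affine functions on $\mathbb R^2$ with positive gradients.

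Let $C_i$ be a union of small closed discs, centered at the points $\pi_i(y^k)$, on each of which $\psi_i$ is affine and negative. For all $M'$ in an open neighborhood of $M$, Newton's method for the system $\psi_i(x_i,(M'x)_i)=0$ still has a cycle, with nonsingular Jacobians, whose $i$th projection lies in the interior of $C_i$.

Countably many of these neighborhoods cover $\mathcal O$. Arrange all the corresponding pairs in one sequence $(\psi^\nu,C^\nu)_{\nu\ge1}$. Starting from $\varphi_0(z):=\min(z_1,z_2)$, define
$$\varphi_\nu(z):=\min\big(\varphi_{\nu-1}(z),\ \omega_\nu\,\psi^\nu(z+\tau_\nu e)\big).$$
First choose $\tau_\nu$ so large that $\psi^\nu(z+\tau_\nu e)\ge\nu$ on $\{z\ge-\nu e\}$ and on the sets $C^\mu-\tau_\mu e$ with $\mu<\nu$. Then choose $\omega_\nu\ge1$ so large that the second term of the minimum is the smaller one on $C^\nu-\tau_\nu e$.

The sequence $(\varphi_\nu)$ is eventually constant on each bounded set. Its limit $\varphi_*$ is concave and increases strictly in the direction $e$. It has the sign of the min function, and equals it on the set of the statement. So it is a concave C-function. On $C^\nu-\tau_\nu e$ it equals $\omega_\nu\psi^\nu(\cdot+\tau_\nu e)$, because this function is negative there and the later terms are positive.

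Let $M\in\mathcal O$ belong to one of the selected neighborhoods, whose pairs have the indices $\nu_1,\dots,\nu_n$. Put $\tau:=(\tau_{\nu_1},\dots,\tau_{\nu_n})$ and $q:=M\tau-\tau$. Then $z^i(x-\tau)=\pi_i(x)-\tau_{\nu_i}e$. Newton's method is unaffected by scaling the equations, so the cycle translated by $-\tau$ is a stable cycle of the Newton-$\varphi_*$ algorithm.

Let finally $M$ be as in the statement. Permute it to a block triangular form with irreducible diagonal blocks $M_{JJ}$. Then $M^{[r]}$ is block triangular with diagonal blocks $(M_{JJ})^{[r]}$. By points 2 and 3 of lemma 2.3, some $M_{JJ}$ lies in $\mathcal O$. Extend its stable cycle by $x_l=0$ for $l\notin J$, and take $q_l$ so large that $(Mx+q)_l>1$ along the cycle. Near these points $z^l(x)$ we have $\varphi_*(z)=z_1$. The extended cycle is therefore a stable cycle for $M$. □

**Theorem 6.3 (a characterization of hidden Minkowski matricity)** *Let $\varphi_*$ be the function of lemma 6.2.*

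A) *For a nondegenerate $M\in\mathbb R^{n\times n}$, the following conditions are equivalent:*

(i) *$M\in\overline{\mathbf{HM}}$,*

(ii) *for any concave C-function $\varphi$ and any $q$, the Newton-$\varphi$ algorithm has no stable cycle,*

(iii) *for any $q$, the Newton-$\varphi_*$ algorithm has no stable cycle.*

B) *For any $M\in\mathbb R^{n\times n}$, the following conditions are equivalent:*

(iv) *$M\in\mathbf{HM}$,*

(v) *some neighborhood of $M$ is contained in $\mathbf N(\varphi)$ for every concave C-function $\varphi$,*

(vi) *some neighborhood of $M$ is contained in $\mathbf N(\varphi_*)$.*

*Moreover, (1.2) holds.*

PROOF. The implications (ii) ⇒ (iii) and (v) ⇒ (vi) are trivial, and (iv) ⇒ (v) follows from points 1 and 2 of lemma 2.3.

[(i) ⇒ (ii)] A stable cycle would persist for a nearby matrix of $\mathbf{HM}$, contradicting point 1 of lemma 2.3.

[(iii) ⇒ (i)] We first show that $M\in\mathbf P$, using the 2-cycle of [6; proposition 4.4]. If $M\notin\mathbf P$, there are $J$ and $i\notin J$ such that the Schur complement $s:=M_{ii}-M_{iJ}M_{JJ}^{-1}M_{Ji}$ is negative. For a small $\eta>0$, choose $x$ and $q$ so that
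$$z^l(x)=(1,0)\ \ (l\in J),\qquad z^i(x)=(0,-\eta),\qquad z^l(x)=(0,1)\ \text{ otherwise}.$$
The next iterate $x^+$ satisfies $z^i(x^+)=(\eta/s,0)$, and the other pairs move by $O(\eta)$. Since $\eta/s<0$, the iterate that follows $x^+$ is $x$. Near all these pairs, $\varphi_*$ is the min function and is affine. This is a stable cycle, which (iii) excludes.

So $M\in\mathbf P$. By lemma 6.2, $M^{[r]}\in\mathbf{HM}$ for all $r\in(0,1)$. Letting $r\to1$ gives (i).

[(vi) ⇒ (iv)] A matrix of $\mathbf N(\varphi_*)$ is nondegenerate. Indeed, if $z^l(x)=(1,\frac12)$ for $l\in J$ and $z^l(x)=(\frac12,1)$ otherwise, the Jacobian at $x$ has determinant $\det M_{JJ}$. Such a matrix also satisfies (iii). By the previous paragraphs, it lies in $\mathbf P\cap\overline{\mathbf{HM}}$, and its transforms by $[r]$ lie in $\mathbf{HM}$.

Now, for $r$ close to $1$, the matrix
$$M':=\big((1+r)I-(1-r)M\big)^{-1}\big((1+r)M-(1-r)I\big)$$
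is close to $M$, hence in $\mathbf N(\varphi_*)$. A direct computation gives $(M')^{[r]}=M$. Therefore $M\in\mathbf{HM}$.

We have shown along the way that $\mathbf N(\varphi_*)\subset\overline{\mathbf{HM}}$, which completes (1.2). □

**Remark 6.4 (cycles of length two)** The characterization of [5, 6] is the length-two counterpart of theorem 6.3, and its direct implication holds for every concave C-function. Suppose that $x\to x'\to x$ and put $v:=x'-x$. By concavity, $F(x)\le0$ and $F(x')\le0$. So (1.1) gives $Av\ge0\ge A'v$ for some $A,A'\in\mathcal D(M)$. Then $v_i(Mv)_i\le0$ for all $i$, and $v=0$ if $M\in\mathbf P$. □

The next example shows that good conditioning is no substitute for the hidden Minkowski structure. It also shows that $\mathbf{NM}$ is not contained in $\overline{\mathbf{HM}}$, so that the min function cannot replace $\varphi_*$ in theorem 6.3.

**Counter-example 6.5 (cycles arbitrarily close to the identity)** Let $n\ge64$ be a power of $2$ and $Q$ a symmetric Hadamard matrix of order $n$. Put
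$$C:=\tfrac2nQ,\qquad \eta:=\|C\|_2=\tfrac2{\sqrt n},\qquad M:=(I-C)(I+C)^{-1}.$$
The matrix $M$ is symmetric positive definite, and $\|M-I\|_2\to0$ as $n\to\infty$.

Suppose that $\mathcal S_r(M)$ is hidden Minkowski for $r=4/5$. As in the proof of theorem 5.1, some $c$ satisfies $c^{\mathsf T}A^{-1}>0$ on this set. Put $\mu^{\mathsf T}:=c^{\mathsf T}(I+M)^{-1}>0$ and let $\mu_j$ be its smallest component. Let $v$ solve (6.1) with all $\rho_{ij}=r$. Since $Av=e^j$ for some $A\in\mathcal S_r(M)$,
$$0<c^{\mathsf T}v=\mu^{\mathsf T}\xi\le\mu_j\Big(1-r\sum_{i\ne j}|\zeta_i|\Big).$$
On the other hand, $\zeta=C\xi$ and $\|\xi-e^j\|_2\le\|\zeta\|_2\le\eta\|\xi\|_2$, so that $\|\xi-e^j\|_2\le\eta/(1-\eta)$. Therefore
$$\sum_{i\ne j}|\zeta_i|\ \ge\ \frac{2(n-1)}n-\frac{\sqrt n\,\eta^2}{1-\eta}\ =\ \frac{2(n-1)}n-\frac4{\sqrt n-2}\ >\ \frac54,$$
a contradiction. By lemmas 2.3 and 6.2, the Newton-$\varphi_*$ algorithm has a stable cycle for some $q$, and $M\notin\overline{\mathbf{HM}}$.

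Yet $M\in\mathbf{NM}$, by the contraction argument of [3]. Let $w:=x-(Mx+q)$, and let $\bar w$ be its value at the solution. A Newton-min step satisfies
$$w^+-\bar w=C\big(D(w^+-\bar w)+D\bar w-|\bar w|\big),$$
where $D$ is diagonal, $|D_{ii}|\le1$, and $Dw=|w|$. Since $\big|D\bar w-|\bar w|\big|\le2|w-\bar w|$ componentwise, each step multiplies $\|w-\bar w\|_2$ by at most $2\eta/(1-\eta)\le2/3$. □

## Conclusion

If the global convergence of the plain Newton method is required for every concave C-function and for all the matrices near $M$, then $M$ must be hidden Minkowski, and this condition is also sufficient. Unlike $\mathbf P$-matricity, which governs the 2-cycles, it is expressed by a linear system of polynomial size. The same alternative, between a hidden $\mathbf M$-matrix structure and a cycle, holds for concave systems and for policy iteration when the Jacobian rows range over compact subsets of prescribed open convex cones.

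The function $\varphi_*$ is built for the purpose of the proof, and a particular C-function may succeed on a larger class, as the min function does. Which boundary points of $\mathbf{HM}$ belong to all the classes $\mathbf N(\varphi)$ remains open.
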